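# RECOVERING LATENT BIDDER TRAJECTORIES AND THEIR DISTANCES FROM PRICE-TRUNCATED ONLINE AUCTIONS

Claude

*Autonomous unpublished manuscript*

An online auction records a bid only if it beats the current price, so that many bids and bidders leave no trace. We determine how well latent bidder trajectories can be learned from $n$ auctions with on average $\lambda$ potential bidders each, where $\lambda$ is at most polynomial in $n$. Trajectories are bounded and $\alpha$-Hölder, bids are attempted at random times that depend on neither the trajectories nor the price, and each error is a Gaussian variable plus a bounded one. The trajectories within an auction may be arbitrarily dependent, and their number is not observed. Up to arbitrarily small powers of $n$, the minimax uniform error for the $k$th moment function is $\min\{1,(\lambda^{k-1}/n)^{\alpha/(2\alpha+1)}\}$, provided a positive fraction of bidders make at least $k$ attempts. The same rate, with $k=m+1$, holds for the squared conditional distance of Peng and Müller between bidders with at most $m$ bids. The estimators use the winning amounts, but these can be withheld in second-price auctions with a Poisson population of independent bidders. If the errors are instead bounded above, even the mean function requires a number of auctions that is exponential in $\lambda$.

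*Key words and phrases.* Bidder trajectory, conditional distance, functional data analysis, minimax rate, proxy bidding, truncation.

**1. Introduction.** Distance-based clustering of sparse longitudinal data requires a way to compare curves that have each been seen only a few times. Peng and Müller (2008) proposed the conditional expectation of the squared $L_2$ distance, given the measurements. They regarded the bids of an eBay participant as noisy values of a latent trajectory, estimated mean and covariance by pooling as in Yao, Müller and Wang (2005), and clustered the bidders in order to learn which strategies are in use. Their model for the bids is

$$(1.1)\qquad Y_{il}=X_i(T_{il})+\varepsilon_{il},\qquad l=1,\dots,n_i,$$

with times that are sampled independently of the trajectories.

An auction does not report all the pairs $(T_{il},Y_{il})$. A bid below the current price is refused, and a bidder whose attempts are all refused never appears. The effect is large. Suppose that every trajectory is identically zero and the errors are $N(0,\sigma^2)$. With many bidders, say $\lambda$, the amounts recorded in the second half of an auction are then close to $\sigma\sqrt{2\log\lambda}$. Rising mean curves, early low bidders and late high bidders thus arise from selection alone. The usual corrections for truncation do not apply directly. The threshold is set by the other bidders, whose number is unknown and whose trajectories may depend on the one of interest.

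We show that the latent mean, covariance and conditional distance can nevertheless be recovered, and we find how many auctions this takes. Assume bounded smooth trajectories, errors with a Gaussian component, and attempts that do not react to the price; the precise conditions are (A1)–(A3) below. Up to arbitrarily small powers of $n$, the effective sample size of $n$ auctions is then

- $n$ for the mean function;
- $n/\lambda$ for the covariance function;
- $n/\lambda^m$ for the conditional distance between bidders with at most $m$ bids.

These sample sizes are attained under arbitrary dependence among the trajectories in an auction. They cannot be improved even for independent bidders. The main tool is a signed weight, computed from the recorded bids, that cancels the selection without estimating the probability of being selected.

Unobserved bidders are a familiar problem in the auction literature. For independent valuations that are constant in time, Song (2004) identified the valuation distribution when the number of bidders is unknown. George and Hui (2012) and Mukherjee et al. (2023) developed estimators, and Freyberger and Larsen (2022) allowed for separable heterogeneity between auctions. Cherapanamjeri et al. (2022) gave finite-sample guarantees for independent bidders. Athey and Haile (2002) showed that unrestricted dependent valuations are not identified from an incomplete set of order statistics. This does not conflict with our result, which uses the time order of the bids and the errors in (1.1). Park and Bradlow (2005) and Bradlow and Park (2007) fitted parametric Bayesian models with latent bidders or latent bids. Work on outcome-dependent observation of functional data, such as Sang, Kong and Yang (2022) and Aue, Hörmann and Ofner (2026), concerns subjects that do not censor one another. We know of no earlier nonparametric recovery result for bidder trajectories under price truncation.

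Several ingredients are borrowed. Polynomial extrapolation from a window is a known device for entire functions [Batenkov, Demanet and Mhaskar (2019)], truncated densities [Daskalakis et al. (2021)] and censored Gaussian mixtures [Tai and Aragam (2023)]. Sequential weighting goes back to inverse probability methods [Robins and Rotnitzky (1992)]. We smooth in time with sparse grids [Smolyak (1963)]; that smooth paths allow a nearly univariate rate for the covariance was shown by Cai and Yuan (2010).

The model and estimators are described in Section 2. Section 3 treats second-price auctions and contains the lower bounds. Section 4 is a discussion, and all proofs are in the Appendix.

**2. Estimation from truncated bid histories.**

2.1. *Model and targets.* We observe $n$ independent and identically distributed auctions on $[0,1]$. An auction has $N$ potential bidders, who attempt the bids (1.1). The *history* lists the time, amount and bidder of each recorded attempt.

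Fix $\alpha,\beta>0$, $B\ge1$, $\Delta\ge0$, an integer $M$, and constants $c_j$. Let $\mathcal H$ be the set of functions whose derivatives of orders $0,\dots,\ell$ are bounded by $B$, where $\ell=\lceil\alpha\rceil-1$, and whose $\ell$th derivative is $(\alpha-\ell)$-Hölder with constant $B$.

(A1) The trajectories lie in $\mathcal H$. The mean $\lambda=\mathrm EN$ satisfies $1\le\lambda\le n^\beta$, and $\mathrm EN^j\le c_j\lambda^j$ for all $j$. The joint law of $(N,X_1,\dots,X_N)$ is otherwise arbitrary.

(A2) The counts $n_i$, the times and the errors are independent of each other and of $(N,X_1,\dots,X_N)$. The counts are i.i.d. on $\{1,\dots,M\}$. The times are i.i.d. with a density $g$, where $B^{-1}\le g\le B$. The errors are i.i.d., and each is the sum of a $N(0,\sigma^2)$ variable, $B^{-1}\le\sigma\le B$, and an independent centered variable with values in $[-B,B]$.

(A3) An attempt is recorded whenever its amount exceeds, by more than $\Delta$, both $B$ and every amount recorded earlier. Otherwise, whether it is recorded is an arbitrary function of the attempts made up to and including it.

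Assumption (A3) covers proxy bidding, bounded increments and opening prices up to $B$. It also covers a leaderboard that keeps only the records. The quantities $\lambda$, $g$, the law of $n_i$, the error density $p$ and the error variance $\tau^2$ are all unknown.

The law of a typical trajectory, whether seen or not, is $Q(A)=\lambda^{-1}\mathrm E\sum_{i\le N}1\{X_i\in A\}$. Its moment functions are

$$\mu_k(\mathbf t)=\mathrm E_Q\{X(t_1)\cdots X(t_k)\}.$$

Thus $\mu_1$ is the mean and $\mu_2-\mu_1\otimes\mu_1$ is the covariance. For a list of bids $\mathbf b=((t_1,y_1),\dots,(t_j,y_j))$, let

$$Q(dx\mid\mathbf b)\propto Q(dx)\prod_{r\le j}p(y_r-x(t_r)).$$

The squared conditional distance of Peng and Müller (2008) between two different bidders is

$$(2.1)\qquad \tilde D^2(\mathbf b,\mathbf b')=\iint\|x-x'\|_2^2\,Q(dx\mid\mathbf b)\,Q(dx'\mid\mathbf b').$$

No normality of $Q$ is assumed, so $Q$ may consist of clusters.

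Throughout, we put

$$L=\log n,\qquad U=\sqrt L\,\log L,\qquad r_k=(\lambda^{k-1}/n)^{\alpha/(2\alpha+1)}.$$

Let $\mathcal B_m$ be the set of lists of between 1 and $m$ bids with amounts in $[-U,U]$. All attempted amounts lie in this interval with probability tending to one. Asymptotic statements are uniform over the models considered. The symbol $\iota_n$ denotes a generic term that is $O(n^{-A})$ for every $A$.

2.2. *A weight that cancels the selection.* Fix an order $k$ and a number $\eta\in(0,1/8]$, and let

$$w=\frac{\sqrt L}{\log L},\qquad d=\Big\lceil \frac{L}{\sqrt{\log L}}\Big\rceil,\qquad K=\Big\lceil\frac{k(\beta+\eta)+1}{\eta}\Big\rceil .$$

Split the auctions into two halves. In the first half, let $z_\gamma$ be the empirical upper $n^{-\gamma}$-quantile of the highest recorded amount of an auction. Define

$$u=z_\eta,\qquad s^2=\frac{z_{1/4}^2-u^2}{(1/2-2\eta)L},\qquad \hat\lambda=\frac{n^{-\eta}}{\varphi_s(u)},$$

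where $\varphi_s$ is the $N(0,s^2)$ density. Lemma A.1 shows that, with probability tending to one,

$$(2.2)\qquad s=\sigma+O(L^{-1/2}),\qquad u^2/(2\sigma^2)=\log\lambda+\eta L+O(\sqrt L).$$

From now on we condition on a first half for which (2.2) holds. Then $u\asymp\sqrt L$ and $\hat\lambda=\lambda n^{o(1)}$.

Let $\bar u=u+K(w+\Delta)$. For $u\le a\le\bar u$, let $P_0,\dots,P_d$ be the orthonormal polynomials on $[a,a+w]$, and put

$$\kappa_a(y,z)=\frac{1\{a<z\le a+w\}}{\varphi_s(z)}\sum_{j=0}^dP_j(y)P_j(z),\qquad \omega_a(z)=\int_a^U\kappa_a(y,z)\varphi_s(y)\,dy .$$

Both functions are set to zero if $a>\bar u$. The kernel $\kappa_a$ extrapolates from bids in the window $(a,a+w]$ to the ratio

$$f(y,x)=p(y-x)/\varphi_s(y).$$

The weight $\omega_a$ lets these bids stand in for all bids above $a$, including the higher ones that would conceal the rest of the auction.

Number the attempts of an auction in time order, with amounts $Y_l$. Let

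$$a_l=\max\{u,\ \Delta+\text{the highest amount recorded before attempt } l\}.$$

Call attempt $l$ a *jump* if $Y_l>a_l$. For large $n$ we have $u>B+\Delta$, so by (A3) every jump is recorded, and the jumps can be read off the history. Let $G$ be the indicator that at most $K$ recorded amounts exceed $u-\Delta$. For distinct attempts $\mathbf l=(l_1,\dots,l_k)$ and $\mathbf y\in[-U,U]^k$, define

$$(2.3)\qquad V(\mathbf l,\mathbf y)=G\,\prod_{r=1}^k\kappa_{a_{l_r}}(y_r,Y_{l_r})\prod_{\text{jumps } l\notin\mathbf l}\omega_{a_l}(Y_l).$$

This vanishes unless all of $l_1,\dots,l_k$ are jumps. Sums of these terms can therefore be computed from the history.

PROPOSITION 2.1. *Assume* (A3), (2.2) *and* $1\le\lambda\le n^\beta$. *Fix the bidders, times and means* $x_l\in[-B,B]$ *of* $H$ *attempts, and let the errors be as in* (A2). *Put* $b=(\lambda n^\eta)^k$. *There is a* $\pi=n^{-\eta+o(1)}/\lambda$ *such that* $|V|\le b\,n^{o(1)}$, $P(V\ne0)\le\pi^k$ *and*

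$$\Big|\mathrm EV(\mathbf l,\mathbf y)-\prod_{r=1}^kf(y_r,x_{l_r})\Big|\le b\,n^{o(1)}\{(H\pi)^{K+1}+H\iota_n\}.$$

The leading term does not involve the competing attempts. This is why no model for the dependence among bidders is needed.

2.3. *Estimation.* We first estimate

$$F_k(\mathbf t,\mathbf y)=\mathrm E_Q\prod_{r=1}^kf(y_r,X(t_r)).$$

For a function $q$ on $[0,1]^k$, let

$$S(q,\mathbf y)=\sum_{\mathbf l}q(T_{l_1},\dots,T_{l_k})\,V(\mathbf l,\mathbf y),$$

where the sum is over ordered $k$-tuples of distinct attempts made by one bidder. Let $\bar S$ be its average over the second half of the auctions.

For a dyadic box $R\subset[0,1]^k$, let $e_R$ be the vector of tensor Legendre polynomials on $R$ of degree at most $\ell$ in each variable. It is extended by zero and scaled so that $|R|^{-1}\int e_Re_R^T=I$. The local polynomial fit on $R$ is

$$(2.4)\qquad e_R(\mathbf t)^T\hat\Gamma_R^{-1}\bar S(e_R,\mathbf y),\qquad \hat\Gamma_R=\int_{[-U,U]^k}\bar S(e_Re_R^T,\mathbf z)\prod_r\varphi_s(z_r)\,d\mathbf z,$$

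or zero if $\hat\Gamma_R$ is singular. Let $\hat F_{\mathbf j}$ equal (2.4) on each box with sides $2^{-j_1},\dots,2^{-j_k}$, and put $\hat F_{\mathbf j}=0$ if some $j_r=-1$. With $|\mathbf j|=\sum_r j_r$, define

$$\hat F_k=\sum_{\mathbf j\ge0,\ |\mathbf j|\le J}\ \sum_{\mathbf i\in\{0,1\}^k}(-1)^{|\mathbf i|}\hat F_{\mathbf j-\mathbf i},\qquad J=\max\Big\{0,\Big\lfloor\frac{\log_2(n/\hat\lambda^{k-1})}{2\alpha+1}\Big\rfloor\Big\}.$$

The estimates of the targets follow by integration, with all amounts ranging over $[-U,U]$. Put

$$\hat\mu_k(\mathbf t)=\int\hat F_k(\mathbf t,\mathbf y)\prod_ry_r\varphi_s(y_r)\,d\mathbf y,\qquad \hat\tau^2=\int\hat F_1(0,y)\,y^2\varphi_s(y)\,dy-\hat\mu_2(0,0).$$

For a list $\mathbf b$ with $j$ times $\mathbf t$ and amounts $\mathbf y$, and for $i=1,2$, let

$$\hat M_i(t\mid\mathbf b)=\frac{\int\hat F_{j+1}((\mathbf t,t),(\mathbf y,z))\,z^i\varphi_s(z)\,dz}{\hat F_j(\mathbf t,\mathbf y)}.$$

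The estimate of (2.1) is

$$(2.5)\qquad \hat D^2(\mathbf b,\mathbf b')=\int_0^1\{\hat M_2(t\mid\mathbf b)+\hat M_2(t\mid\mathbf b')-2\hat\tau^2-2\hat M_1(t\mid\mathbf b)\hat M_1(t\mid\mathbf b')\}\,dt .$$

Finally, $\hat\mu_k$ is clipped to $[-B^k,B^k]$ and $\hat D^2$ to $[0,4B^2]$, with undefined values set to zero.

THEOREM 2.1. *Assume* (A1)–(A3) *and* $P(n_i\ge k)\ge1/B$. *Fix* $\delta>0$ *and take* $\eta=\min\{1/8,\delta/(4k+4)\}$. *With probability tending to one,*

$$\|\hat\mu_k-\mu_k\|_\infty\le n^\delta r_k .$$

*If* $k=m+1\ge2$, *then also*

$$\sup_{\mathbf b,\mathbf b'\in\mathcal B_m}|\hat D^2(\mathbf b,\mathbf b')-\tilde D^2(\mathbf b,\mathbf b')|\le n^\delta r_{m+1}.$$

PROOF. See Appendix. □

The bound carries over to clustering. Consider any collection of bidders whose lists lie in $\mathcal B_m$. The K-means criterion of a partition is $\sum_C(2|C|)^{-1}\sum_{i\ne j\in C}\tilde D^2(\mathbf b_i,\mathbf b_j)$, divided by the number of bidders. Replacing $\tilde D$ by $\hat D$ changes it by at most $n^\delta r_{m+1}/2$. A partition that is optimal for $\hat D$ is therefore within $n^\delta r_{m+1}$ of the optimum for $\tilde D$.

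**3. Second-price auctions.** We now specialize to the following model.

(SP) The number $N$ is Poisson with mean $\lambda$, and the trajectories are i.i.d. with law $Q$, independently of $N$. The current price is the larger of a fixed opening price, at most $B$, and the second largest of the bidders' highest recorded amounts. An attempt is recorded if and only if it exceeds the current price and the bidder's own earlier recorded amounts.

This rule satisfies (A3) with $\Delta=0$. Public eBay histories do not reveal the winner's highest amount. Under (SP), this does not affect the rates.

THEOREM 3.1. *Assume* (A1), (A2), (SP) *and* $P(n_i\ge k)\ge1/B$. *For every* $\delta>0$, *there are estimators that satisfy the conclusions of Theorem 2.1 and use none of the winner's bids.*

The next result shows that the exponents in Theorems 2.1 and 3.1 are optimal. The reason is that the price soon reaches a level that an attempt exceeds with probability about $1/\lambda$. The $k$th moment function requires $k$ visible bids from the same bidder, and an auction supplies about $\lambda\cdot\lambda^{-k}$ such bidders.

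THEOREM 3.2. *Assume* (SP) *with* $1\le\lambda\le n^\beta$, $n_i=M\ge k$, *uniform times and* $N(0,\sigma^2)$ *errors. Let all of these be known, and let the winner's bids be observed. For every* $\delta>0$ *there is a* $c>0$ *such that every estimator* $\hat\mu_k$ *satisfies*

$$\sup_QP\big(\|\hat\mu_k-\mu_k\|_\infty\ge c\min\{1,n^{-\delta}r_k\}\big)\ge\tfrac12-o(1),$$

*where the supremum is over laws on* $\mathcal H$. *If* $k=m+1\ge2$, *the same bound holds for the uniform error of any estimator of* $\tilde D^2$ *on* $\mathcal B_m\times\mathcal B_m$.

For $k=2$, the two laws used in the proof each consist of two clusters. Under one law, a bidder who is high in one period is also high in a later one. Under the other, the two cluster curves change order. If $\lambda\ge n^{1+\gamma}$ for some $\gamma>0$, the histories cannot distinguish these populations, although the mean function can still be estimated at a polynomial rate.

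Some assumption on the upper tail of the errors is indispensable.

THEOREM 3.3. *Assume* (SP) *with* $n_i=M$, *uniform times and i.i.d. errors from a fixed law that is bounded above, possibly the point mass at zero. There is a* $c>0$ *such that, if* $\lambda\to\infty$ *and* $n\le e^{c\lambda}$, *every estimator satisfies*

$$\sup_QP(\|\hat\mu_1-\mu_1\|_\infty\ge c)\ge\tfrac12-o(1),$$

*where the supremum is over laws on* $\mathcal H$.

**4. Discussion.** Measurement errors are usually a nuisance in functional data analysis. In an auction they also act as a randomization, which occasionally lifts a low bidder above the price. With the errors of (A2), polynomially many auctions suffice in place of exponentially many. The cost then grows by a factor of $\lambda$ for each further bid on which one wishes to condition.

The results have several limitations. Bidders do not react to the price, apart from having their bids refused. Trajectories are bounded, which permits clusters but excludes nondegenerate Gaussian processes. The distance (2.1) conditions on the listed bids only, and does not exploit what the rest of the history reveals about a bidder. We have not treated withheld winning amounts together with dependent bidders.

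Finally, the theory is asymptotic, and the factors $n^{o(1)}$ arising from extrapolation are large. We do not claim that (2.5) is practical for the 157 auctions analyzed by Peng and Müller (2008). Nor do the results show that their six clusters are artifacts. They show that clusters of recorded bids need not reflect clusters of latent trajectories, and how much data is needed to estimate the latent distances.

## APPENDIX

LEMMA A.1. *Under* (A1)–(A3), *relation* (2.2) *holds with probability tending to one.*

PROOF. Let $Z$ be the highest recorded amount, let $\bar\Phi$ be the standard normal tail, and let $y\ge B$. A union bound gives

$$P(Z>y)\le\lambda M\,\bar\Phi((y-2B)/\sigma).$$

By (A3), $Z>y$ whenever some attempt exceeds $y+\Delta$. The Paley–Zygmund inequality gives $P(N\ge\lambda/2)\ge1/(4c_2)$, and every bidder makes an attempt. Hence, for some $c>0$,

$$P(Z>y)\ge c\min\{1,\lambda\bar\Phi((y+\Delta+2B)/\sigma)\}.$$

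The law of $Z$ has no finite atoms. By binomial concentration, its tail probability at $z_\gamma$ is therefore within a factor of two of $n^{-\gamma}$, with probability tending to one. The two bounds then give $z_\gamma\ge B$, $z_\gamma=O(\sqrt L)$ and

$$z_\gamma^2/(2\sigma^2)=\log\lambda+\gamma L+O(\sqrt L).$$

Taking $\gamma=\eta$ and $\gamma=1/4$ yields (2.2). □

LEMMA A.2. *Under* (2.2), *the following hold uniformly for* $|x|\le B$, $|y|\le U$, $u\le a\le\bar u$ *and all* $z$:

1. *$f(y,x)$, $1/f(y,x)$ and the $x$-derivatives of $f$ of any fixed order are bounded by $n^{o(1)}$;*
2. *$P(x+\varepsilon>u-\Delta)\le n^{-\eta+o(1)}/\lambda$, $\ |\kappa_a(y,z)|\le\lambda n^{\eta+o(1)}$ and $|\omega_a(z)|\le n^{o(1)}$;*
3. *$\mathrm E\,\kappa_a(y,x+\varepsilon)=f(y,x)+\iota_n$ and $\mathrm E\,\omega_a(x+\varepsilon)=P(x+\varepsilon>a)+\iota_n$.*

PROOF. By (A2), $f(y,x)$ is an average, over values $|x'|\le2B$, of

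$$\frac s\sigma\exp\Big\{\frac{y^2}{2}\Big(\frac1{s^2}-\frac1{\sigma^2}\Big)+\frac{x'y}{\sigma^2}-\frac{x'^2}{2\sigma^2}\Big\}.$$

For complex $y$, the exponent is $O(1+|y|+L^{-1/2}|y|^2)$. This gives part 1, since differentiation in $x$ only adds powers of $U$.

It also shows that $f(\cdot,x)$ is entire and bounded by $\exp\{O(L^{3/4}\log^2L)\}=n^{o(1)}$ on the disc of radius $L^{1/8}U$. By Cauchy's estimates, its Taylor polynomial of degree $d$ has error at most

$$(\mathrm A.1)\qquad n^{o(1)}L^{-d/8}=\iota_n\qquad\text{on }[-U,U].$$

The Legendre polynomial of degree $j$, normalized to equal one at 1, is bounded at a real point $\xi$ by $(2\max\{1,|\xi|\})^j$. Since $U/w=\log^2L$, it follows that for $|y|\le U$ and $z\in[a,a+w]$,

$$(\mathrm A.2)\qquad\sum_{j\le d}|P_j(y)P_j(z)|\le(d+1)(2d+1)w^{-1}(10\log^2L)^d=n^{o(1)}.$$

Moreover, $uw=o(L)$. By (2.2), $\varphi_s(z)=n^{-\eta+o(1)}/\lambda$ throughout $[u-\Delta,\bar u+w]$. The probability $P(x+\varepsilon>u-\Delta)$ and the integral $\int_u^\infty\varphi_s$ are of the same order. Together with (A.2), this proves part 2.

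For part 3, note that

$$\mathrm E\,\kappa_a(y,x+\varepsilon)=\int_a^{a+w}\sum_{j\le d}P_j(y)P_j(z)f(z,x)\,dz .$$

The operator on the right reproduces polynomials of degree $d$. The first claim thus follows from (A.1) and (A.2). For the second, multiply the first by $\varphi_s(y)$, integrate over $[a,U]$, and use $P(x+\varepsilon>U)=\iota_n$. □

PROOF OF PROPOSITION 2.1. Let $\pi$ be the bound on $P(x+\varepsilon>u-\Delta)$ in Lemma A.2. If $V\ne0$, the $k$ attempts in $\mathbf l$ all exceed $u$. Hence $P(V\ne0)\le\pi^k$.

Define factors $\xi_l$ and target values $m_l$ by

$$\xi_l=\kappa_{a_l}(y_r,Y_l),\quad m_l=f(y_r,x_l)\qquad\text{if }l=l_r,$$

$$\xi_l=1\{Y_l\le a_l\}+\omega_{a_l}(Y_l),\quad m_l=1\qquad\text{if }l\notin\mathbf l .$$

Let $W_l=\xi_1\cdots\xi_l$. Let $G_l$ be the indicator that at most $K$ of the first $l$ attempts are recorded and exceed $u-\Delta$. Then $W_0=G_0=1$ and $V=W_HG_H$.

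If $G_{l-1}=1$, there are at most $K+1$ jumps among the first $l$ attempts. Lemma A.2 therefore gives

$$|W_l|\,G_{l-1}\le b\,n^{o(1)},$$

which includes the stated bound on $|V|$.

Suppose that $W_{l-1}G_{l-1}\ne0$. Then $Y_j\le a_j+w$ for every $j<l$, so an attempt raises the threshold by at most $w+\Delta$. It can raise the threshold only if it is recorded and exceeds $u-\Delta$, which happens at most $K$ times. Thus $a_l\le\bar u$.

The threshold $a_l$ depends only on earlier errors. On this event, part 3 of Lemma A.2 gives

$$\mathrm E(\xi_l\mid Y_1,\dots,Y_{l-1})=m_l+\iota_n .$$

Writing $W_lG_l=W_lG_{l-1}-W_l(G_{l-1}-G_l)$, we obtain

$$|\mathrm E(W_lG_l)-m_l\,\mathrm E(W_{l-1}G_{l-1})|\le b\,n^{o(1)}\{\iota_n+P(G_{l-1}>G_l)\}.$$

Multiply by $\prod_{j>l}m_j$ and sum over $l$. These products are at most $n^{o(1)}$, because at most $k$ of the $m_j$ differ from one. The sum on the left telescopes. The events $\{G_{l-1}>G_l\}$ are disjoint, and each implies that $K+1$ attempts exceed $u-\Delta$. Their total probability is thus at most $(H\pi)^{K+1}$. □

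PROOF OF THEOREM 2.1. If $r_k>n^{-\delta/2}$, then $n^\delta r_k\to\infty$ and the claims follow from the clipping. We may therefore assume $r_k\le n^{-\delta/2}$. Since $\hat\lambda=\lambda n^{o(1)}$,

$$2^{-\alpha J}=r_kn^{o(1)},\qquad 2^J\lambda^{k-1}/n=r_k^2n^{o(1)}.$$

*Step 1: moments of $S$.* Let $R$ be a dyadic box with $|R|\ge2^{-J}$, and let $q$ be an entry of $e_R$ or of $e_Re_R^T$. Then $q$ is bounded and supported on $R$. Put

$$\nu_k=\mathrm E\{n_i(n_i-1)\cdots(n_i-k+1)\}\in[B^{-1},M^k],\qquad g_k(\mathbf t)=\prod_rg(t_r).$$

Apply Proposition 2.1 conditionally on $N$, the trajectories, the counts and the times, using $H\le MN$. By (A2), the leading terms have total expectation $\lambda\nu_k\int qF_kg_k$. By (A1) and the choice of $K$, the error terms contribute at most

$$n^{o(1)}\,b\,|R|\;\mathrm E\big[N\{(MN\pi)^{K+1}+MN\iota_n\}\big]\le n^{-1+o(1)}\lambda|R| .$$

Consequently,

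$$(\mathrm A.3)\qquad \mathrm ES(q,\mathbf y)=\lambda\nu_k\int qF_k(\cdot,\mathbf y)g_k+O(n^{-1+o(1)}\lambda|R|).$$

At most $K^k$ terms of $S$ are nonzero. Since $b\pi^k=n^{o(1)}$, Proposition 2.1 also gives

$$(\mathrm A.4)\qquad |S|\le b\,n^{o(1)},\qquad \mathrm E|S|\le\lambda|R|\,n^{o(1)},\qquad \mathrm ES^2\le b\lambda|R|\,n^{o(1)}.$$

*Step 2: concentration.* Let $\rho=n^{k\eta}r_k^2$, so that $b/(n\lambda|R|)\le\rho\,n^{o(1)}$. By (A.4) and Bernstein's inequality,

$$\frac{|\bar S-\mathrm ES|}{\lambda|R|}\le n^{o(1)}(\sqrt\rho+\rho)$$

except with probability $2e^{-L^2}$.

The function $\bar S-\mathrm ES$ is a polynomial in $\mathbf y$ of degree at most $d$ in each variable. By Markov's inequality for polynomials, its supremum on $[-U,U]^k$ is at most twice its maximum on a grid of spacing $U/(kd^2)$. The numbers of grid points and of boxes are polynomial in $n$. A union bound and (A.3) show that, with probability tending to one,

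$$(\mathrm A.5)\qquad\Big|\frac{\bar S(q,\mathbf y)}{\lambda\nu_k|R|}-\frac1{|R|}\int qF_k(\cdot,\mathbf y)g_k\Big|\le\zeta:=n^{\delta/4+o(1)}r_k$$

for all $R$, $q$ and $\mathbf y$. Note that $\zeta\le n^{-\delta/4+o(1)}$.

*Step 3: local fits.* The integral of $F_k(\mathbf t,\mathbf z)\prod_r\varphi_s(z_r)$ over $[-U,U]^k$ is $1+\iota_n$. Hence (A.5) gives

$$\frac{\hat\Gamma_R}{\lambda\nu_k|R|}=\frac1{|R|}\int e_Re_R^Tg_k+O(\zeta).$$

The matrix on the right has eigenvalues in $[B^{-k},B^k]$, and the unknown factor $\lambda\nu_k|R|$ cancels in (2.4).

Let $\Pi_j$ be the $L_2(g)$ projection onto piecewise polynomials of degree $\ell$ on the dyadic intervals of length $2^{-j}$, and put $\Pi_{-1}=0$. Since $F_k\le n^{o(1)}$, we have shown that

$$\|\hat F_{\mathbf j}-(\Pi_{j_1}\otimes\cdots\otimes\Pi_{j_k})F_k\|_\infty\le\zeta n^{o(1)}\qquad\text{for }|\mathbf j|\le J .$$

*Step 4: smoothing bias.* Because $g$ is bounded above and below, the $\Pi_j$ are uniformly bounded in the supremum norm. They reproduce polynomials of degree $\ell$. For a function $v$ of Hölder norm $\|v\|_\alpha$, it follows that $\Pi_jv\to v$ uniformly and

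$$\|(\Pi_j-\Pi_{j-1})v\|_\infty\le C2^{-\alpha j}\|v\|_\alpha .$$

By Lemma A.2, the functions $t\mapsto f(y,X(t))$ have Hölder norm at most $n^{o(1)}$. The function $F_k(\cdot,\mathbf y)$ is an average of tensor products of such functions. Therefore

$$\Big\|F_k-\sum_{|\mathbf j|\le J}\bigotimes_r(\Pi_{j_r}-\Pi_{j_r-1})F_k\Big\|_\infty\le n^{o(1)}\sum_{|\mathbf j|>J}2^{-\alpha|\mathbf j|}\le n^{o(1)}r_k .$$

The estimate $\hat F_k$ is a signed sum of $O(L^k)$ terms $\hat F_{\mathbf j}$. With Step 3 this gives

$$\|\hat F_k-F_k\|_\infty\le\zeta n^{o(1)}.$$

The same bound holds at each order $j<k$, since $r_j\le r_k$.

*Step 5: the targets.* We have

$$\int zf(z,x)\varphi_s(z)\,dz=x,\qquad\int z^2f(z,x)\varphi_s(z)\,dz=x^2+\tau^2,$$

and restricting these integrals to $[-U,U]$ changes them by $\iota_n$. Hence $\hat\mu_k$, and for $k\ge2$ also $\hat\tau^2$, have errors at most $\zeta n^{o(1)}$.

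By Lemma A.2, $F_j\ge n^{-o(1)}$, which is much larger than $\zeta n^{o(1)}$. Thus $\hat M_1(t\mid\mathbf b)$ and $\hat M_2(t\mid\mathbf b)$ are uniformly within $\zeta n^{o(1)}$ of $\mathrm E\{X(t)\mid\mathbf b\}$ and $\mathrm E\{X(t)^2\mid\mathbf b\}+\tau^2$. Expanding the square in (2.1) shows that (2.5) has error at most $\zeta n^{o(1)}$. This is at most $n^\delta r_k$ for large $n$. □

The remaining proofs use an immediate property of (SP). For $y$ above the opening price, the current price exceeds $y$ if and only if two different bidders have attempted more than $y$.

PROOF OF THEOREM 3.1. The bidders, with their trajectories, times and errors, form a Poisson process $\mathcal P$. Let $Z(\mathcal P)$ be the highest attempted amount. Let $S(\mathcal P)$ be the statistic $S(q,\mathbf y)$ computed under the rule that records exactly those attempts that exceed the opening price and all earlier attempts. This rule satisfies (A3), so (A.3) and (A.4) hold for $S(\mathcal P)$. If $S(\mathcal P)\ne0$, then $u<Z(\mathcal P)\le\bar u+w$.

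Let $\mathcal P^\circ$ be the population without the winner. Consider an attempt in $\mathcal P^\circ$ that exceeds the opening price and all earlier attempts in $\mathcal P^\circ$. Only the winner can have bid more, so it is recorded in the actual auction. Hence $S(\mathcal P^\circ)$ can be computed without the winner's bids, and so can $Z^\circ=Z(\mathcal P^\circ)$ when it exceeds the opening price.

Let $h(y)$ be the expected number of bidders with an attempt above $y$. Then

$$h(y)=\lambda\exp\{-y^2/(2\sigma^2)+O(1+y)\}\qquad\text{for }y\ge0 .$$

For $y$ above the opening price,

$$P(Z^\circ>y)=\Psi(h(y)),\qquad\Psi(h)=1-e^{-h}(1+h).$$

Redefine $z_\gamma$ as the empirical upper $\Psi(n^{-\gamma})$-quantile of $Z^\circ$ in the first half. Since $\Psi(h)\sim h^2/2$ as $h\to0$, the argument of Lemma A.1 again gives (2.2). In particular, $h=n^{-\eta+o(1)}$ on $[u,\bar u+w]$.

Let $\hat h(y)$ be $\Psi^{-1}$ of the fraction of first-half auctions with $Z^\circ>y$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability tending to one,

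$$(\mathrm A.6)\qquad|h/\hat h-1|\le n^{-1/2+2\eta+o(1)}\qquad\text{on }[u,\bar u+w].$$

In the second half, replace $S$ by $S^*=S(\mathcal P^\circ)/\hat h(Z^\circ)$, with $S^*=0$ if the numerator vanishes.

The Mecke formula [Last and Penrose (2017), Theorem 4.1] states that, for a Poisson process with intensity measure $\Lambda$,

$$\mathrm E\sum_{v\in\mathcal P}\Theta(v,\mathcal P\setminus\{v\})=\int\mathrm E\,\Theta(v,\mathcal P)\,\Lambda(dv)$$

for nonnegative or integrable $\Theta$. Apply it with $v$ in the role of the winner, that is, of a bidder whose highest attempt exceeds $Z(\mathcal P\setminus\{v\})$. For $j=1,2$ this gives

$$\mathrm E(S^*)^j=\mathrm E\big\{S(\mathcal P)^j\,h(Z(\mathcal P))/\hat h(Z(\mathcal P))^j\big\}.$$

By (A.4) and (A.6), $S^*$ satisfies (A.3) with an additional error $n^{-1/2+2\eta+o(1)}\lambda|R|$. The bounds on $|S|$ and $\mathrm ES^2$ grow by a factor of $n^{\eta+o(1)}$, so $\rho$ becomes $n^{(k+1)\eta}r_k^2$.

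Since $2\eta\le(k+1)\eta\le\delta/4$ and $r_k\ge n^{-1/2}$, inequality (A.5) remains valid. Steps 3–5 are unchanged. □

PROOF OF THEOREM 3.2. Let $\psi$ be a smooth function supported on $[-1,1]$, with $0\le\psi\le1$ and $\psi(0)=1$. Fix $t_1,\dots,t_k$ and $b_0>0$ such that the intervals $[t_r-b_0,t_r+b_0]$ are disjoint and lie in $(1/2,1)$. Put

$$b_1=\min\{b_0,(n^{-\delta}r_k)^{1/\alpha}\},\qquad b_r=b_0\ \text{ for }r\ge2,\qquad x_r=c_0b_r^\alpha .$$

For $\theta=\pm1$, let $Q_\theta$ be the law of

$$X(t)=\sum_{r=1}^ks_rx_r\,\psi((t-t_r)/b_r),$$

where the sign vector is uniform on $\{\mathbf s\in\{-1,1\}^k:\prod_rs_r=\theta\}$. For a small constant $c_0$, these curves lie in $\mathcal H$.

*Separation.* Under $Q_\theta$ we have $\mu_k(t_1,\dots,t_k)=\theta\prod_rx_r$. The two values differ by at least a constant times $x_1$.

For $k=m+1\ge2$, take $\mathbf b=((t_1,1),\dots,(t_m,1))$ and $\mathbf b'=((t_k,1))$, and write $v_r=\tanh(x_r/\sigma^2)$. Given $\mathbf b$, the signs $s_1,\dots,s_m$ are independent with means $v_r$, so $s_k$ has mean $\theta v_1\cdots v_m$. Given $\mathbf b'$, the sign $s_k$ has mean $v_k$. The other signs then have mean zero if $m\ge2$, while $s_1$ has mean $\theta v_2$ if $m=1$.

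In both cases, $\langle\mathrm E(X\mid\mathbf b),\mathrm E(X\mid\mathbf b')\rangle$ equals $\theta$ times a quantity that is at least a constant times $x_1$. The norm $\|X\|_2$ is the same for all curves. Hence the two values of $\tilde D^2(\mathbf b,\mathbf b')$ also differ by at least a constant times $x_1$.

By the two-point method, it remains to show that the total variation distance between the two laws of the data tends to zero.

*Reduction to censored data.* If $\lambda<8L$, put $u_0=-\infty$. Otherwise, define $u_0\ge0$ by $\bar\Phi(u_0/\sigma)=4L/\lambda$, so that $u_0=O(\sqrt L)$.

All trajectories vanish on $[0,1/2]$. In the second case, the number of bidders who attempt more than $u_0$ before time $1/2$ is therefore Poisson with mean at least $2L$. Except with probability $(1+2L)/n$, the price at time $1/2$ exceeds $u_0$ in all $n$ auctions.

On this event, the histories are a function of the following data on all bidders: their times, their amounts before time $1/2$, and their later amounts censored to $\max\{Y,u_0\}$. It suffices to compare the laws of these data.

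*Hellinger distance.* Write $d_H^2(p_1,p_2)=\int(\sqrt{p_1}-\sqrt{p_2})^2$. For finite $u_0$ and $|x|\le B$, the Fisher information for $x$ in $\max\{x+\varepsilon,u_0\}$ is

$$\frac{\varphi_\sigma(u_0-x)^2}{P(x+\varepsilon\le u_0)}+\int_{u_0}^\infty\frac{(y-x)^2}{\sigma^4}\varphi_\sigma(y-x)\,dy\le e^{C(1+u_0)}\,\bar\Phi(u_0/\sigma)\le\frac{n^{o(1)}}\lambda .$$

The final bound also holds if $u_0=-\infty$, because then $\lambda<8L$. The censored laws with means $x$ and $-x$ are thus at squared Hellinger distance at most $x^2n^{o(1)}/\lambda$.

Condition on the times of one bidder, and suppose that $N_r$ of them fall in $[t_r-b_r,t_r+b_r]$. Let $A_r^\pm$ be the joint density of the corresponding censored amounts, given $s_r=\pm1$. Put $\bar A_r=(A_r^++A_r^-)/2$ and $E_r=(A_r^+-A_r^-)/2$. Apart from a factor that does not depend on $\theta$, the density of the bidder's data is

$$2^{-k}\sum_{\mathbf s}\Big(1+\theta\prod_rs_r\Big)\prod_rA_r^{s_r}=\prod_r\bar A_r+\theta\prod_rE_r .$$

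Since $(\sqrt{1+z}-\sqrt{1-z})^2\le2z^2$ for $|z|\le1$, the squared Hellinger distance between $\theta=1$ and $\theta=-1$ is at most

$$2\prod_r\int\frac{E_r^2}{\bar A_r}\le2\prod_rd_H^2(A_r^+,A_r^-)\le2\prod_r\frac{N_rx_r^2\,n^{o(1)}}\lambda .$$

The intervals are disjoint, so $\mathrm E\prod_rN_r\le Cb_1$. The expected total number of bidders is $n\lambda$ under both laws. By subadditivity, the squared Hellinger distance for all the censored data is at most

$$n^{1+o(1)}\lambda^{1-k}b_1^{2\alpha+1}\le n^{-\delta(2\alpha+1)/\alpha+o(1)}\to0 .\qquad\square$$

PROOF OF THEOREM 3.3. Let $\bar\varepsilon$ be the essential supremum of the errors, and put $p_0=P(\varepsilon>\bar\varepsilon-B/2)>0$. Fix a nonzero function $v\in\mathcal H$ with $0\le v\le B/2$ and support in $(1/2,1)$. For $\theta\in\{0,1\}$, let $Q_\theta$ give probability $1/2$ to each of the curves $X\equiv B$ and $X=\theta v$. The two mean functions differ by $v/2$.

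Couple the two models by using the same cluster labels, times and errors. A bidder of the second kind never attempts more than $\bar\varepsilon+B/2$. The number of bidders of the first kind who exceed this level before time $1/2$ is Poisson with mean at least $\lambda p_0/4$.

If there are two such bidders, all later attempts of the second kind are refused, and the two histories coincide. The total variation distance for $n$ auctions is therefore at most

$$n(1+\lambda p_0/4)e^{-\lambda p_0/4}.$$

This tends to zero if $n\le e^{c\lambda}$ with $c<p_0/4$. Taking also $c<\|v\|_\infty/4$ completes the proof. □
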